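\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\MMD}{MMD}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\boldsymbol{\eta}}

\title{A Short Regret Proof for Robust Bayesian Optimization\\ with Estimated Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Optimization under input uncertainty uses a kernel between probability distributions, which usually has to be estimated from samples. Yang, Lyu, Lyu and Chen bounded the regret of such an algorithm, AIRBO, by importing the exact-kernel theory and then perturbing the posterior mean, the posterior variance and the information gain. In this paper, we prove their bound without any of these steps. Over $n$ rounds, the bound is trivial unless the kernel error is below $n^{-2}$, and an error of that size is absorbed by the algorithm's own regularizer. The rest follows from the Schur complement formula and one scalar supermartingale. The proof has explicit constants, removes one of the two error terms, and needs no bound on the noise. We also make explicit the simultaneous error assumption that the original proof uses, and show that it cannot be weakened to a pair-by-pair one.
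\end{abstract}

\section{Introduction}\label{sec_intro}
Bayesian Optimization (BO) maximizes an expensive function by fitting a Gaussian Process (GP) to past observations and querying, for example, where an Upper Confidence Bound (UCB) is largest~\cite{srinivas}. In robotics and manufacturing, a query is often displaced at random before it is evaluated. Oliveira \textit{et al.}~\cite{oliveira} handle this with a GP whose inputs are distributions. The AIRBO algorithm of Yang \textit{et al.}~\cite{yang} builds such a GP from sample estimates of the Maximum Mean Discrepancy (MMD). Their main result \cite[Theorem 1]{yang} bounds the regret in terms of the error in the estimated kernel.

The proof in~\cite{yang}, the only one we know, has two layers. The first is the exact-kernel confidence bound, quoted from~\cite{oliveira}, which rests on the infinite-dimensional double mixture argument of Chowdhury and Gopalan~\cite{chowdhury}. The second expands a matrix inverse and a matrix logarithm to compare the estimated mean, variance and information gain with the exact ones, and carries the three errors through the regret analysis. The first layer can be simplified with the truncation argument of Whitehouse \textit{et al.}~\cite{whitehouse} or the martingale mixtures of Flynn and Reeb~\cite{flynn}, but both concern an exact kernel and leave the second layer in place.

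Inexact kernels have been studied in other settings. The closest result is by Fiedler \textit{et al.}~\cite[Theorem 5]{fiedler}, who allow a uniformly small kernel error. They enlarge the regularizer in the log-determinant, correct the variance and add a data-dependent offset, so their confidence bound differs from the one AIRBO maximizes. Calandriello \textit{et al.}~\cite{calandriello} use spectral comparisons to analyze a UCB algorithm designed around a particular sketch of the kernel.

In this work, we analyze the estimated posterior directly. We border the estimated Gram matrix with the test point and place it between two exact matrices in the positive semidefinite order (Sec.~\ref{sec_method}). This one comparison gives both the confidence interval and the bound on the sum of its widths, so the second layer disappears. The first layer reduces to a few lines about one-dimensional Gaussian densities. The algorithm and its parameters are unchanged, and the resulting bound is stronger (Sec.~\ref{sec_theory}). The complete proof is Sec.~\ref{sec_method} together with Appendices~\ref{app_exact}--\ref{app_main}. Beyond elementary linear algebra and probability, it quotes only Ville's inequality.

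The hypothesis on the kernel error needs care. It is worded in~\cite{yang} for one pair of inputs at a time, but is used there for all the adaptively chosen pairs at once. We assume the form that is used. Theorem~\ref{thm_counter} shows that the regret bound is false under the other reading.

Our contribution is the bordered comparison and its use; the remaining ingredients are known. Lemma~\ref{lem_noise} is the tail bound of \cite[Sec.~3.1]{flynn} for a shifted Gram matrix, and the cancellation of quadratic terms by which we apply it follows their exact-kernel analysis. That bound belongs to the method of mixtures~\cite{abbasi}. We derive it by combining the likelihood-ratio viewpoint~\cite{neiswanger} with the ridge regression identity of Zhdanov and Kalnishkan~\cite{zhdanov}. The final optimism and log-determinant steps are those of~\cite{srinivas}.

\section{Problem Formulation}\label{sec_formulation}
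We recall the problem of~\cite{yang} and then the algorithm analyzed there.

\subsection{Optimization with Input Uncertainty}
Each design $x\in\X$ has an input distribution $P_x$. A query $x_t$ is executed at an unobserved point $x_t'\sim P_{x_t}$ and returns $y_t=f(x_t')+\zeta_t$. Put $\hat f(P)=\E_P[f]$ and $F(x)=\hat f(P_x)$, and let $x^*$ maximize $F$. For a horizon $n\ge1$, the cumulative regret is
\[
\tilde R_n=\sum_{t=1}^n\big(F(x^*)-F(x_t)\big).
\]
Let $\mathcal F_{t-1}$ describe everything up to the choice of $x_t$, including the kernel estimates, and let $\mathcal F_n$ describe the whole run. A variable $\xi$ is $s$-sub-Gaussian if $\E\exp(\lambda\xi)\le\exp(\lambda^2s^2/2)$ for all real $\lambda$. As usual, the noise conditions are conditional on the past: $f(x_t')-F(x_t)$ is $\sigma_E$-sub-Gaussian given $\mathcal F_{t-1}$, with $\sigma_E>0$, and $\zeta_t$ is $\sigma_\zeta$-sub-Gaussian given $\mathcal F_{t-1}$ and $x_t'$. By the tower property, the total noise $\eta_t=y_t-F(x_t)$ satisfies
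\begin{equation}\label{eq_noise}
\E\big[\exp(\lambda\eta_t-\lambda^2\sigma_\nu^2/2)\mid\mathcal F_{t-1}\big]\le1
\quad\text{for all }\lambda\in\mathbb R,\qquad \sigma_\nu^2=\sigma_E^2+\sigma_\zeta^2 .
\end{equation}
We write $\by_t=(y_1,\dots,y_t)^T$ and $\bn_t=(\eta_1,\dots,\eta_t)^T$.

\subsection{Bayesian Optimization}
\textbf{Gaussian Process Surrogate:} Let $\hat k$ be a positive semidefinite kernel on distributions whose Reproducing Kernel Hilbert Space contains $\hat f$. If $\psi_P$ is the mean embedding of $P$ under a base kernel $k$, and $\MMD(P,Q)=\|\psi_P-\psi_Q\|_k$, the main examples are $\langle\psi_P,\psi_Q\rangle_k$ and $\exp(-\alpha\MMD^2(P,Q))$. We abbreviate $\hat k(P_x,P_{x'})$ to $\hat k(x,x')$ and let $\kappa=\sup_x\hat k(x,x)\in(0,\infty)$. The proof in~\cite{yang} takes $\kappa\le1$.

After $t$ observations, the algorithm holds a symmetric estimate $\tilde k$ of $\hat k$. It may be indefinite and may be redrawn in every round; we suppress its dependence on $t$. With $\tilde K_t=[\tilde k(x_i,x_j)]_{i,j\le t}$ and $\tilde\bk_t(x)=[\tilde k(x_i,x)]_{i\le t}$, the estimated posterior mean and variance are
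\[
\tilde\mu_t(x)=\tilde\bk_t(x)^T(\tilde K_t+\sigma^2I)^{-1}\by_t,\qquad
\tilde v_t(x)=\tilde k(x,x)-\tilde\bk_t(x)^T(\tilde K_t+\sigma^2I)^{-1}\tilde\bk_t(x),
\]
and $\tilde\sigma_t=\sqrt{\max(\tilde v_t,0)}$. Hats denote the same quantities computed from $\hat k$. Empty quadratic forms equal $0$ and empty determinants equal $1$. The maximum information gain is
\[
\hat\gamma_t=\sup_{x_1,\dots,x_t\in\X}\tfrac12\ln\det(I+\sigma^{-2}\hat K_t).
\]

\textbf{Acquisition Function Optimization:} Given $b\ge\|\hat f\|_{\hat k}$ and $\delta\in(0,1)$, the algorithm takes $\sigma^2=1+2/n$ and, for $0\le t<n$, queries
\begin{equation}\label{eq_ucb}
x_{t+1}\in\argmax_{x\in\X}\big(\tilde\mu_t(x)+\beta_t\tilde\sigma_t(x)\big),\qquad
\beta_t=b+\sigma_\nu\sqrt{2(\hat\gamma_t+1-\ln\delta)}.
\end{equation}
These parameters originate in~\cite{chowdhury}. Maximizers are assumed to exist and to be chosen measurably. If $\tilde K_t+\sigma^2I$ is singular, any query is allowed.

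\section{Proposed Method}\label{sec_method}
We first express the posterior through Schur complements (Sec.~\ref{sec_schur}). Since these are monotone in the positive semidefinite order, it is enough to control the estimated kernel in that order (Sec.~\ref{sec_absorb}).

\subsection{Reading the Posterior from a Schur Complement}\label{sec_schur}
For a positive definite matrix $C=\left(\begin{smallmatrix}A&\bu\\ \bu^T&c\end{smallmatrix}\right)$ with scalar corner $c$, let $p(C)=c-\bu^TA^{-1}\bu\in(0,c]$. Block elimination gives
\begin{equation}\label{eq_schur}
\det C=p(C)\det A,\qquad
\begin{pmatrix}\by\\ z\end{pmatrix}^{T}C^{-1}\begin{pmatrix}\by\\ z\end{pmatrix}
=\by^TA^{-1}\by+\frac{(z-\bu^TA^{-1}\by)^2}{p(C)} .
\end{equation}
Also, $p(C)$ is the minimum of $\ba^TC\ba$ over vectors $\ba$ with last coordinate $1$. Hence $C\preceq C'$ implies $p(C)\le p(C')$.

Our reference matrix is $B_t=\hat K_t+\sigma^2I\succeq I$, and we put $d_t=p(B_t)$. For $t\le n$,
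\begin{equation}\label{eq_logdet}
1\le d_t\le\kappa+3,\qquad
\sum_{s=1}^t\ln d_s=\ln\det B_t\le2\hat\gamma_t+t\ln(1+2/n)\le2(\hat\gamma_t+1).
\end{equation}
Likewise $p(I+\sigma^{-2}\hat K_t)\ge1$, so $\hat\gamma_t$ and $\beta_t$ are nondecreasing in $t$.

\subsection{Absorbing the Kernel Error in the Regularizer}\label{sec_absorb}
Split the regularizer as
\[
\sigma^2=\rho+\tau,\qquad \tau=1/n,\qquad\rho=1+\tau .
\]
Fix $t<n$ and a test point $x$. Let $\hat G$ and $\tilde G$ be the exact and estimated Gram matrices of $(x_1,\dots,x_t,x)$, and suppose that their entries differ by less than $n^{-2}$. They have at most $n$ rows, so $\|\tilde G-\hat G\|_{\mathrm{op}}<\tau$. With $D=\mathrm{diag}(1,\dots,1,0)$, define
\[
C=\tilde G+\tau I+\rho D=
\begin{pmatrix}\tilde K_t+\sigma^2I&\tilde\bk_t(x)\\ \tilde\bk_t(x)^T&\tilde k(x,x)+\tau\end{pmatrix}.
\]
Then
\begin{equation}\label{eq_order}
\hat G+\rho D\ \prec\ C\ \preceq\ \tilde G+\sigma^2I\ \preceq\ \rho\,(\hat G+\sigma^2I),
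\end{equation}
where the last step uses $\tilde G-\hat G\preceq\tau I\preceq\tau(\hat G+\sigma^2I)$. In particular $C$ is positive definite, and we may define the width
\[
w_t(x)=\sqrt{p(C)}=\sqrt{\tilde v_t(x)+\tau},\qquad\text{so that}\qquad
\tilde\sigma_t(x)\le w_t(x)\le\tilde\sigma_t(x)+\sqrt\tau .
\]
The proof uses the accuracy of the estimate only through~\eqref{eq_order}.

\section{Theoretical Analysis}\label{sec_theory}
We need the estimate to be accurate only at the queried points and at the optimum.

\begin{asm}\label{asm_error}
Let $\mathcal E$ be the event that, for every $0\le t<n$ and $x\in\{x^*,x_{t+1}\}$, the estimate used to choose $x_{t+1}$ satisfies $|\tilde k-\hat k|\le e_\varepsilon$ on $\{x_1,\dots,x_t,x\}^2$. Then $\mathbb P(\mathcal E)\ge1-n\varepsilon$.
\end{asm}

\noindent{\bf Remark.} This is what the proof in~\cite{yang} uses. Its Theorem~3 takes all the error entries to be at most $e_\varepsilon$ together, with probability $1-n\varepsilon$, and its Theorems~4 and~1 apply this at every $x$ and in every round. Assumption~\ref{asm_error} holds if each round's estimate is uniformly $e_\varepsilon$-accurate with probability $1-\varepsilon$. For finite $\X$, it thus follows from a pair-by-pair bound at level $\varepsilon/|\X|^2$, whichever estimator is used. Appendix~\ref{app_estimator} verifies it for a sample estimator on arbitrary domains.

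\medskip
We can now state the regret bound. Its second display is the conclusion of \cite[Theorem 1]{yang}.

\begin{thm}\label{thm_main}
Let $\delta\in(0,1)$ and $\|\hat f\|_{\hat k}\le b$, and suppose that \eqref{eq_noise} and Assumption~\ref{asm_error} hold. Run~\eqref{eq_ucb} with $\sigma^2=1+2/n$. With probability at least $1-\delta-n\varepsilon$,
\begin{equation}\label{eq_explicit}
\tilde R_n\le
\begin{cases}
5\beta_n\sqrt{(\kappa+3)\,n\,(\hat\gamma_n+1)}&\text{if }e_\varepsilon<n^{-2},\\[2pt]
2b\sqrt\kappa\,n^3e_\varepsilon&\text{if }e_\varepsilon\ge n^{-2}.
\end{cases}
\end{equation}
In particular, with a constant depending only on $b$, $\sigma_\nu$ and $\kappa$,
\begin{equation}\label{eq_source}
\tilde R_n\in O\Big(\sqrt{n\hat\gamma_n(\hat\gamma_n-\ln\delta)}+n^2\sqrt{(\hat\gamma_n-\ln\delta)e_\varepsilon}+n^3e_\varepsilon\Big),
\end{equation}
and the middle term may be omitted.
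\end{thm}

The proof is in Appendices~\ref{app_exact}--\ref{app_main}. It does not use the bounds $|f|\le M$ and $|\zeta_t|<A$ that appear in~\cite{yang}.

By~\eqref{eq_explicit}, accuracy $e_\varepsilon<n^{-2}$ already gives the exact-kernel rate $O(\sqrt n\,\hat\gamma_n)$ for fixed $\delta$. Take $\varepsilon=\delta/n$ and an estimator with $e_\varepsilon=O(\sqrt{\ln(1/\varepsilon)/m})$ from $m$ samples. Then $m$ of order $n^4\log n$ suffices. The sample size derived in~\cite{yang} has order $n^5\hat\gamma_n^{-2}(\hat\gamma_n^4\vee n)\log n$, which is at least $n^{11/2}\log n$.

Assumption~1 of~\cite{yang}, read literally, asks only for an error bound at each fixed pair. On a continuous domain this is not enough, because maximizing the acquisition function can seek out the points where the estimate is wrong. The next result is proved in Appendix~\ref{app_counter} and is not used for Theorem~\ref{thm_main}.

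\begin{thm}[Pair-by-pair accuracy is insufficient]\label{thm_counter}
There is a problem as in Sec.~\ref{sec_formulation}, with $b=\kappa=\sigma_\nu=1$ and $\hat\gamma_n=O(\log^2n)$, that has the following property. For every $n$ there is a random positive semidefinite kernel $\tilde k$ with $\mathbb P\big(\tilde k(x,x')=\hat k(x,x')\big)=1$ for each pair $x,x'$, for which~\eqref{eq_ucb} has $\tilde R_n\ge(1-\exp(-1/6))\,n$ almost surely.
\end{thm}

For this problem, \eqref{eq_source} with $e_\varepsilon=0$ and $\delta=n\varepsilon=1/4$ would give regret $O(\sqrt n\log^2n)$ with probability at least $1/2$.

\section{Discussion and Conclusion}\label{sec_conclusion}
In this work, we derive the regret bound of AIRBO from one matrix comparison. The regularizer $1+2/n$ has enough slack to absorb every kernel error for which the bound is informative. The estimated mean therefore never has to be compared with the exact one, and the Schur complement formula supplies the supermartingale, the confidence interval and the sum of the widths.

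The argument uses nothing specific to MMD, and it uses entrywise accuracy only to obtain $\|\tilde G-\hat G\|_{\mathrm{op}}<1/n$. An estimator whose errors partly cancel in operator norm might therefore need fewer samples. We do not know whether the threshold $n^{-2}$ is sharp for arbitrary errors.

\appendix

\section{Sample Estimator Error Bound}\label{app_estimator}
This section gives an example of Assumption~\ref{asm_error} and is not needed for the proofs. Let $P_x$ be the law of $x+\xi$ for a fixed random vector $\xi$. Let $k$ be continuous and translation invariant with $k(u,u)=\Phi^2$, and let $\hat k=\exp(-\alpha\MMD^2)$. Draw independent copies $\xi_1,\dots,\xi_m$ of $\xi$ once, let $P_x^m$ be the empirical measure of the points $x+\xi_i$, and set $\tilde k(x,x')=\hat k(P_x^m,P_{x'}^m)$.

By translation invariance, $Z=\MMD(P_x^m,P_x)$ does not depend on $x$. The map $r\mapsto\exp(-\alpha r^2)$ is $\sqrt\alpha$-Lipschitz, so the triangle inequality gives $|\tilde k-\hat k|\le2\sqrt\alpha Z$ on all of $\X^2$. We have $\E Z^2\le\Phi^2/m$, and changing one $\xi_i$ changes $Z$ by at most $c=2\Phi/m$. The bounded differences inequality~\cite{mcdiarmid}, $\mathbb P(Z>\E Z+s)\le\exp(-2s^2/(mc^2))$, now shows that Assumption~\ref{asm_error} holds for $\varepsilon\in(0,1)$ with
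\[
e_\varepsilon=2\Phi\sqrt{\alpha/m}\,\big(1+\sqrt{2\ln(1/\varepsilon)}\big).
\]

\section{Proofs of Section~\ref{sec_theory}}

\subsection{A Tail Bound for the Exact Kernel}\label{app_exact}
We use Ville's inequality~\cite{ville}: a nonnegative supermartingale $(L_t)$ with $L_0=1$ satisfies $\mathbb P(\max_{t\le n}L_t\ge1/\delta)\le\delta$.

\begin{lem}[cf.~\cite{flynn}]\label{lem_noise}
Let $S_t=\|\bn_t\|^2-\by_t^TB_t^{-1}\by_t$. With probability at least $1-\delta$,
\begin{equation}\label{eq_tail}
S_t\le2\sigma_\nu^2(\hat\gamma_t+1-\ln\delta)\qquad\text{for all }0\le t\le n .
\end{equation}
\end{lem}
\begin{proof}
Put $L_t=(\det B_t)^{-1/2}\exp(S_t/(2\sigma_\nu^2))$ and $c_t=\hat\mu_{t-1}(x_t)-F(x_t)$. Both $c_t$ and $d_t$ are $\mathcal F_{t-1}$-measurable. By~\eqref{eq_schur} applied to $B_t$,
\[
\frac{L_t}{L_{t-1}}
=\frac1{\sqrt{d_t}}\exp\Big(\frac{\eta_t^2}{2\sigma_\nu^2}-\frac{(\eta_t-c_t)^2}{2d_t\sigma_\nu^2}\Big)
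=\int\exp\Big(\frac{h\eta_t}{\sigma_\nu^2}-\frac{h^2}{2\sigma_\nu^2}\Big)\,\pi_t(\mathrm dh),
\]
where $\pi_t=\mathcal N(c_t,(d_t-1)\sigma_\nu^2)$. For the second equality, evaluate the densities in $\mathcal N(c_t,d_t\sigma_\nu^2)=\pi_t*\mathcal N(0,\sigma_\nu^2)$ at $\eta_t$ and divide by the density of $\mathcal N(0,\sigma_\nu^2)$ there. By~\eqref{eq_noise} and Tonelli's theorem, the integral has conditional mean at most $1$. So $L_t$ is a supermartingale, and Ville's inequality together with~\eqref{eq_logdet} gives the claim.
\end{proof}

\subsection{Confidence Bounds for the Inexact Kernel}\label{app_inexact}
From here on the argument is deterministic.

\begin{lem}\label{lem_conf}
Suppose that $e_\varepsilon<n^{-2}$ and that $\mathcal E$ and~\eqref{eq_tail} hold. For $0\le t<n$ and $x\in\{x^*,x_{t+1}\}$,
\[
|F(x)-\tilde\mu_t(x)|\le\beta_tw_t(x),\qquad\text{and}\qquad
w_t(x_{t+1})^2\le2(\kappa+3)\ln d_{t+1}.
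\]
\end{lem}
\begin{proof}
Sec.~\ref{sec_absorb} applies at $x$. Let $\bz=(y_1,\dots,y_t,F(x))^T$, $\ba=C^{-1}\bz$ and $q=\bz^TC^{-1}\bz=\ba^TC\ba$. The vector $\bz$ consists of the values of $F$ at $(x_1,\dots,x_t,x)$ plus the noise $(\eta_1,\dots,\eta_t,0)^T$. The reproducing property, Cauchy--Schwarz and the first inequality in~\eqref{eq_order} give
\[
q=\ba^T\bz\le b\sqrt{\ba^T\hat G\ba}+\|\bn_t\|\sqrt{\ba^TD\ba}\le\sqrt{b^2+\|\bn_t\|^2/\rho}\;\sqrt q ,
\]
so $q\le b^2+\|\bn_t\|^2/\rho$. The upper left blocks in~\eqref{eq_order} give $0\prec\tilde K_t+\sigma^2I\preceq\rho B_t$, and inversion reverses this order. Hence, by~\eqref{eq_schur} applied to $C$ and then~\eqref{eq_tail},
\[
\frac{(F(x)-\tilde\mu_t(x))^2}{w_t(x)^2}=q-\by_t^T(\tilde K_t+\sigma^2I)^{-1}\by_t\le b^2+\frac{S_t}{\rho}\le\beta_t^2 .
\]
For $x=x_{t+1}$ we have $\hat G+\sigma^2I=B_{t+1}$, so the last inequality in~\eqref{eq_order} gives
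\[
w_t(x_{t+1})^2+\rho=p(\tilde G+\sigma^2I)\le\rho\,d_{t+1}.
\]
The second claim follows from $\rho\le2$ and from $d-1\le d\ln d\le(\kappa+3)\ln d$ for $1\le d\le\kappa+3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{app_main}
\begin{proof}
If $e_\varepsilon\ge n^{-2}$, then $|F|\le b\sqrt\kappa$ gives $\tilde R_n\le2b\sqrt\kappa\,n\le2b\sqrt\kappa\,n^3e_\varepsilon$.

Let $e_\varepsilon<n^{-2}$. With probability at least $1-\delta-n\varepsilon$, both $\mathcal E$ and~\eqref{eq_tail} hold. We then use Lemma~\ref{lem_conf} at $x^*$, the rule~\eqref{eq_ucb}, and Lemma~\ref{lem_conf} at $x_{t+1}$:
\begin{align*}
F(x^*)-\beta_t\sqrt\tau&\le\tilde\mu_t(x^*)+\beta_t\tilde\sigma_t(x^*)\\
&\le\tilde\mu_t(x_{t+1})+\beta_t\tilde\sigma_t(x_{t+1})\le F(x_{t+1})+2\beta_tw_t(x_{t+1}).
\end{align*}
By Lemma~\ref{lem_conf} and~\eqref{eq_logdet}, $\sum_{t<n}w_t(x_{t+1})^2\le4(\kappa+3)(\hat\gamma_n+1)$. Summing over $t$ and applying Cauchy--Schwarz,
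\[
\tilde R_n\le\beta_n\sqrt n+4\beta_n\sqrt{(\kappa+3)\,n\,(\hat\gamma_n+1)},
\]
which proves~\eqref{eq_explicit}. Finally, $\hat\gamma_n\ge\hat\gamma_1\ge\frac12\ln(1+\kappa/3)$, so $\hat\gamma_n+1=O(\hat\gamma_n)$ and $\beta_n=O(\sqrt{\hat\gamma_n-\ln\delta})$. The two cases of~\eqref{eq_explicit} are therefore bounded by the first and last terms of~\eqref{eq_source}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_counter}}\label{app_counter}
\begin{proof}
Take $\X=[0,2]$, $P_x=\mathcal N(x,1)$, $k(u,u')=\sqrt3\exp(-(u-u')^2/2)$, $\hat k(P,Q)=\langle\psi_P,\psi_Q\rangle_k$, $f=\psi_{P_0}$ and $\zeta_t=0$. A Gaussian integral gives $\hat k(x,x')=\exp(-(x-x')^2/6)$. Thus $\hat f=\hat k(P_0,\cdot)$ has norm $1$, and $F(x)=\exp(-x^2/6)$. Since $0\le f\le2$, Hoeffding's lemma allows $\sigma_E=1$. A squared exponential kernel on a compact interval has $\hat\gamma_n=O(\log^2n)$ \cite[Theorem 5]{srinivas}.

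Let $U$ be a set of $n$ independent uniform points of $[1,2]$, which are almost surely distinct, and put
\[
\tilde k(x,x')=\hat k(x,x')+36n^2\,\mathbf 1\{x=x'\in U\}.
\]
This kernel is positive semidefinite and almost surely equals $\hat k$ at any fixed pair.

We show by induction that every query lies in $U$. Suppose that $x_1,\dots,x_t\in U$ with $t<n$. Every unqueried $x$ has $\tilde\bk_t(x)=\hat\bk_t(x)$, so $|\tilde\mu_t(x)|\le\|\hat\bk_t(x)\|\,\|\by_t\|\le2n$. Some $x\in U$ is unqueried, and $\tilde K_t\succeq\hat K_t$ gives $\tilde v_t(x)\ge36n^2+\hat v_t(x)\ge36n^2$. Its acquisition value is at least $6n\beta_t-2n$, whereas every point outside $U$ has value at most $\beta_t+2n$. As $\beta_t\ge1$, the former is larger, so $x_{t+1}\in U$. Each round therefore costs at least $F(0)-F(1)=1-\exp(-1/6)$.
\end{proof}

\end{document}
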